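# A Short Convergence Proof for the Replacement Functional Iteration with Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Ramlau and Teschke for Tikhonov functionals with a nonlinear operator and a weighted $\ell_p$ norm, $1\le p\le 2$, as penalty. The operator is assumed to be weak-to-norm continuous with a Lipschitz continuous derivative, and the constant in the replacement functional is chosen as in the original work. Then every subsequence of the iterates has a subsequence converging in norm to a critical point, and the whole sequence converges if one of these limits is isolated. The proof compares values of the functional along line segments. It uses neither optimality conditions for the iterates nor the original continuity hypothesis on the adjoint derivative. We also include the regularization theorem for equations that have a solution of finite penalty.

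## 1 Introduction – the problem and the idea of the proof

Let $T:X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces, and suppose that the equation $T(x)=y$ is to be solved from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. The unknown is written as $x=F^*g$, where $F:X\to\ell_2$ is the analysis operator of a frame with upper bound $B$. Set $G:=T\circ F^*$. For $\alpha>0$, the coefficients $g$ are sought by minimizing

$$J_\alpha(g)=D(g)+2\alpha\Theta(g),\qquad D(g):=\|y^\delta-G(g)\|^2,\qquad \Theta(g):=\Psi(Ug). \tag{1.1}$$

Here $U$ is a linear isometry of $\ell_2$, and $\Psi:\ell_2\to[0,\infty]$ is convex, lower semicontinuous and one-homogeneous, with

$$\|g\|\le\Theta(g)\quad\text{for all } g\in\ell_2. \tag{1.2}$$

The main examples are the weighted norms

$$\Psi(u)=\Big(\sum_{j}w_j|u_j|^p\Big)^{1/p},\qquad w_j\ge1,\quad 1\le p\le2. \tag{1.3}$$

Extending the linear method of Daubechies, Defrise and De Mol [4], Ramlau and Teschke [11] introduced the replacement functional

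$$J^s_\alpha(g,a):=J_\alpha(g)+C\|g-a\|^2-\|G(g)-G(a)\|^2 \tag{1.4}$$

and the following iteration:

1. Choose $g_0$ with $\Theta(g_0)<\infty$, and a constant $C>0$ satisfying (2.1) below.
2. For $k=0,1,2,\dots$, let $g_{k+1}$ be a minimizer of $J_\alpha^s(\cdot,g_k)$.

Throughout, we assume two of their three conditions on the operator:

$$h_k\rightharpoonup h\ \Longrightarrow\ G(h_k)\to G(h), \tag{1.5}$$

$$\|T'(F^*g)-T'(F^*h)\|\le LB^{1/2}\|g-h\|. \tag{1.6}$$

The third, that $h_k\rightharpoonup h$ implies $T'(F^*h_k)^*z\to T'(F^*h)^*z$ for all $z$, will not be used. A point $g^\star$ is called *critical* if

$$G'(g^\star)^*\big(y^\delta-G(g^\star)\big)\in\alpha\,\partial\Theta(g^\star). \tag{1.7}$$

The main theorem of [11] (Theorems 18 and 19, with Lemmas 13 and 16) concerns the penalties (1.3). It states that every subsequence of the iterates has a subsequence converging in norm to a critical point, and that an isolated limit is the limit of the whole sequence.

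The proof in [11] starts from the optimality condition for $g_{k+1}$ and extracts from it a sequence of subgradients of $\Theta$. It shows that these converge strongly along a subsequence, using the vanishing of the steps and the third condition, and then passes to the limit in the graph of $\partial\Theta$. A further argument gives convergence of the penalties. Convergence of the whole sequence is quoted from an earlier paper. Later work has treated Besov penalties [10], interpreted such schemes as generalized conditional gradient methods [1, 3], and analyzed gradient methods based on quadratic approximations [7]. For linear operators, [2] derives strong convergence from the decay of the functional values, using the convexity of the discrepancy.

Our proof rests on the inequality

$$J_\alpha(g_{k+1})\le J_\alpha(h)+C\|h-g_k\|^2\qquad\text{for all }h\in\ell_2 .$$

We insert $h=(1-t)g_k+tg$, let $k\to\infty$ along a weakly convergent subsequence, and only then let $t\to0$. The quadratic term, which weak convergence does not control, is $O(t^2)$ and drops out. What remains is one inequality that gives both the criticality of the weak limit and the convergence of the penalties. No subgradient at an iterate is formed, and no limit of derivatives is taken.

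Evaluating such a bound along a segment is a device of Nesterov [8], who used it for complexity estimates. Segments also underlie the conditional gradient methods just mentioned. The contribution of this note is the use of the device at weak limits, in Lemma 3; we do not know of an earlier proof of the theorem along these lines. The other ingredients are known. They are credited where they occur and proved in full.

Section 2 shows that the iteration is well defined and derives the inequality above. Section 3 contains the convergence theorem, and Section 4 the regularization theorem. We use only elementary facts about weak convergence: bounded sequences in $\ell_2$ have weakly convergent subsequences, and convex lower semicontinuous functionals are weakly lower semicontinuous.

## 2 On the descent property of the replacement functional

As in [11], put $r:=J_\alpha(g_0)/(2\alpha)$ and $K_r:=\{g:\Theta(g)\le r\}$, and require

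$$C\ \ge\ 2B\max\Big\{\sup_{g\in K_r}\|T'(F^*g)\|^2,\ L\sqrt{J_\alpha(g_0)}\Big\}. \tag{2.1}$$

The set $K_r$ is convex. It is bounded by (1.2), so the supremum is finite by (1.6). Write $\mu:=\sqrt{C/2}$. Since $\|F^*\|\le B^{1/2}$, the derivative $G'$ is Lipschitz continuous with constant $BL$, and

$$\|G'(g)\|\le\mu\ \text{ for } g\in K_r,\qquad BL\sqrt{J_\alpha(g_0)}\le\mu^2. \tag{2.2}$$

The next lemma condenses the computation in Section 2 of [11].

**Lemma 1** *Let $J_\alpha(a)\le J_\alpha(g_0)$. Then $J^s_\alpha(\cdot,a)$ has a minimizer, and each minimizer $b$ satisfies, for all $h\in\ell_2$,*

$$J_\alpha(b)+\frac C2\|b-a\|^2\ \le\ J^s_\alpha(h,a)\ \le\ J_\alpha(h)+C\|h-a\|^2. \tag{2.3}$$

*Proof.* Put $\rho:=y^\delta-G(a)$. We have $a\in K_r$ and, by (2.2), $BL\|\rho\|\le\mu^2$. For $g\in\ell_2$ and $d:=\|g-a\|$, Taylor's formula gives $\|G(g)-G(a)\|\le\mu d+\frac{BL}2d^2$. Expanding the square in $D(g)$, we obtain

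$$\begin{aligned}
J^s_\alpha(g,a)&=2\alpha\Theta(g)+\|\rho\|^2-2\langle\rho,G(g)-G(a)\rangle+2\mu^2d^2\\
&\ge 2\alpha\Theta(g)+(\|\rho\|-\mu d)^2\ \ge\ 2\alpha\Theta(g).
\end{aligned} \tag{2.4}$$

By (1.5) and the first line, $J^s_\alpha(\cdot,a)$ is weakly sequentially lower semicontinuous. By (1.2) and the second line, it is coercive. Hence it has a minimizer.

Any minimizer $b$ lies in $K_r$, because $2\alpha\Theta(b)\le J^s_\alpha(b,a)\le J^s_\alpha(a,a)=J_\alpha(a)\le2\alpha r$. The mean value inequality on $K_r$ now gives $\|G(b)-G(a)\|^2\le\frac C2\|b-a\|^2$. Therefore

$$J_\alpha(b)+\frac C2\|b-a\|^2\le J^s_\alpha(b,a)\le J^s_\alpha(h,a).$$

The second inequality in (2.3) is immediate from (1.4). □

Taking $h=a$ in (2.3) and arguing by induction, we get the following.

**Corollary 2** *The iterates exist and lie in $K_r$. The values $J_\alpha(g_k)$ decrease to a limit $m\ge0$, and $\|g_{k+1}-g_k\|\to0$. For all $k$ and all $h\in\ell_2$,*

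$$m\ \le\ J^s_\alpha(h,g_k)\ \le\ J_\alpha(h)+C\|h-g_k\|^2. \tag{2.5}$$

Although we do not need it, the minimizer in Lemma 1 is unique. Indeed, in the first line of (2.4) the gradient of $g\mapsto-2\langle\rho,G(g)\rangle$ has Lipschitz constant at most $2BL\|\rho\|\le C$, so adding $C\|g-a\|^2$ gives a strictly convex functional. Our iterates are thus the ones computed by the inner projection iteration of [11].

## 3 Convergence of the iterates

The central step holds for every penalty admitted in (1.1) and (1.2). It replaces Lemmas 15–17 of [11] and the optimality conditions on which they rely.

**Lemma 3** *Let $g_{k_l}\rightharpoonup g^\star$. Then $\Theta(g_{k_l})\to\Theta(g^\star)<\infty$, $J_\alpha(g^\star)=m$, and $g^\star$ is critical.*

*Proof.* Since $J_\alpha(g_{k_l})\to m$ and, by (1.5), $D(g_{k_l})\to D(g^\star)$, the limit $\theta:=\lim_l\Theta(g_{k_l})$ exists and

$$m=D(g^\star)+2\alpha\theta. \tag{3.1}$$

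Fix $g$ with $\Theta(g)<\infty$ and $t\in(0,1)$. Apply (2.5) with $k=k_l$ and $h=(1-t)g_{k_l}+tg$. These points converge weakly to $g^\star+t(g-g^\star)$, and $\|h-g_{k_l}\|\le t(\|g\|+r)$. By (1.5) and the convexity of $\Theta$, letting $l\to\infty$ gives

$$m\le D\big(g^\star+t(g-g^\star)\big)+2\alpha\big[(1-t)\theta+t\Theta(g)\big]+Ct^2(\|g\|+r)^2 .$$

Subtract (3.1), divide by $2t$, and let $t\to0$. The result is

$$\alpha\Theta(g)\ \ge\ \alpha\theta+\big\langle G'(g^\star)^*(y^\delta-G(g^\star)),\,g-g^\star\big\rangle. \tag{3.2}$$

Lower semicontinuity gives $\Theta(g^\star)\le\theta$, and (3.2) with $g=g^\star$ gives the reverse inequality. So $\theta=\Theta(g^\star)$. Now (3.1) reads $J_\alpha(g^\star)=m$, and (3.2) is the inclusion (1.7). □

To pass from weak to norm convergence we use the classical Radon–Riesz property of the norms (1.3); compare [6, Lemma 2] and the splitting of sums in [11, Theorem 18].

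**Lemma 4** *Let $\Psi$ be given by (1.3). If $h_k\rightharpoonup h$ and $\Theta(h_k)\to\Theta(h)<\infty$, then $\Theta(h_k-h)\to0$.*

*Proof.* The sequence $u_k:=Uh_k$ converges weakly, hence coordinatewise, to $u:=Uh$. Let $P_N$ retain the first $N$ coordinates, and put $Q_N:=I-P_N$. Then $\Psi(P_N(u_k-u))\to0$ and

$$\Psi(Q_Nu_k)^p=\Psi(u_k)^p-\Psi(P_Nu_k)^p\ \longrightarrow\ \Psi(Q_Nu)^p .$$

The triangle inequality gives $\limsup_k\Psi(u_k-u)\le2\Psi(Q_Nu)$, which tends to $0$ as $N\to\infty$. □

We can now prove the main theorem. The argument for its last part goes back to Ostrowski [9].

**Theorem 5** *Assume (1.5) and (1.6). Let $\Psi$ be given by (1.3), let $U$ be any linear isometry, let $\Theta(g_0)<\infty$, and let $C>0$ satisfy (2.1).*

*(i) Every subsequence of $\{g_k\}$ has a weakly convergent subsequence. Whenever $g_{k_l}\rightharpoonup g^\star$, we have*

$$\|g_{k_l}-g^\star\|\le\Theta(g_{k_l}-g^\star)\to0 .$$

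*(ii) Each such limit $g^\star$ is a critical point of $J_\alpha$, satisfies $J_\alpha(g^\star)=\lim_kJ_\alpha(g_k)$, and minimizes $J^s_\alpha(\cdot,g^\star)$.*

*(iii) If one limit $g^\star$ is isolated in the set of all such limits, with respect to the $\ell_2$ norm, then $\|g_k-g^\star\|\le\Theta(g_k-g^\star)\to0$ for the whole sequence.*

*Proof.* (i) The iterates lie in the bounded set $K_r$. The rest follows from Lemmas 3 and 4 and from (1.2).

(ii) The first two claims are in Lemma 3. For any $h$, letting $l\to\infty$ in $m\le J^s_\alpha(h,g_{k_l})$ and using (i) gives

$$J^s_\alpha(g^\star,g^\star)=J_\alpha(g^\star)=m\le J^s_\alpha(h,g^\star).$$

(iii) Choose $\varepsilon>0$ such that no other limit lies within distance $2\varepsilon$ of $g^\star$. By (i), the shell $\{g:\varepsilon\le\|g-g^\star\|\le2\varepsilon\}$ contains $g_k$ for only finitely many $k$. By Corollary 2, $\|g_{k+1}-g_k\|<\varepsilon$ for all large $k$. Hence, for large $k$, the inequality $\|g_k-g^\star\|<\varepsilon$ implies $\|g_{k+1}-g^\star\|<\varepsilon$. As $g^\star$ is a limit, this inequality holds for some large $k$, and so for all later ones. Thus $g^\star$ is the only limit, and (i) gives the convergence of the whole sequence. □

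The theorem contains Theorems 18 and 19 of [11], including the case $U\ne I$, which is asserted there without proof.

## 4 Regularization properties

The second result of [11], Theorem 20, concerns the global minimizers of $J_\alpha$ as the noise level tends to zero. These exist because $J_\alpha$ is coercive and weakly sequentially lower semicontinuous. The result is stated there for the $\ell_1$ norm, and Lemma 4 gives it for all the norms (1.3). We claim no novelty here: the argument is the standard one of [5], as adapted to sparsity in [6, Proposition 7].

**Theorem 6** *Assume (1.5), let $\Psi$ be given by (1.3), and suppose that $G(g)=y$ has a solution with $\Theta(g)<\infty$. Let $\alpha(\delta)>0$ satisfy $\alpha(\delta)\to0$ and $\delta^2/\alpha(\delta)\to0$ as $\delta\to0$. Let $\delta_k\to0$ and $\alpha_k:=\alpha(\delta_k)$, and let $h_k$ minimize $J_{\alpha_k}$ for data with $\|y^{\delta_k}-y\|\le\delta_k$.*

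*Then $\{h_k\}$ has a weakly convergent subsequence. Every such subsequence converges with respect to $\Theta$, hence in $\ell_2$, to a solution of minimal penalty. If that solution is unique, the whole sequence converges to it.*

*Proof.* For every solution $g$ of finite penalty, minimality gives

$$\|y^{\delta_k}-G(h_k)\|^2+2\alpha_k\Theta(h_k)\le\delta_k^2+2\alpha_k\Theta(g).$$

Hence $G(h_k)\to y$ and $\limsup_k\Theta(h_k)\le\Theta(g)$. In particular, $\{h_k\}$ is bounded by (1.2). If $h_{k_l}\rightharpoonup h$, then $G(h)=y$ by (1.5), and

$$\Theta(h)\le\liminf_l\Theta(h_{k_l})\le\limsup_l\Theta(h_{k_l})\le\Theta(g).$$

So $h$ is a solution of minimal penalty. Taking $g=h$ shows that $\Theta(h_{k_l})\to\Theta(h)$, and Lemma 4 applies. The last assertion follows by applying this to every subsequence. □

The existence of a solution of finite penalty is assumed tacitly in [11], in (5.2)–(5.4), and it cannot be omitted. To see this, take $F=U=I$ and the $\ell_1$ norm, and consider the compact linear operator

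$$(Tg)_n=2^{-n}\Big(2g_{n,0}+\sum_{i=1}^{2^n}g_{n,i}\Big),\qquad n\ge1,$$

with $y_n=2^{-n}$. An $\ell_2$ solution is given by $g_{n,0}=0$ and $g_{n,i}=2^{-n}$ for $i\ge1$. For exact data, the minimizer of $J_\alpha$ has $g_{n,0}=\max\{0,\frac12-4^{n-1}\alpha\}$ and all other entries zero. Its $\ell_2$ norm tends to infinity as $\alpha\to0$.
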